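\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\ua}{\uparrow}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title[Scale Estimation via Flexible Proxies]{Robust Scale Estimation under Arbitrarily Slow Decorrelation via Flexible Proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the scale of additive noise with a known marginal law and an unknown Gaussian copula, in the presence of a signal that may depend on the noise. Gonz\'alez C\'azares and Jaramillo Gil compare the sorted sample with one fixed proxy, and their rate is the square root of the average absolute correlation. We prove a version of their inequality in which the fixed proxy is replaced by the best member of an infinite-dimensional family. For a class of laws that includes the Laplace, logistic, finite-variance Student and $\alpha$-stable laws with $1<\alpha<2$, the resulting rate depends on the correlations only through the number of strongly correlated pairs, once their average is small. In particular, the noise contributes $n^{-1/2+\eta}$, for any prescribed $\eta>0$, however slowly the correlations tend to zero. For every regular law and polynomially small correlations, we also determine the exact minimax rate.
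\end{abstract}

\maketitle

\section{Introduction}

\noindent We observe
\begin{equation}\label{model}
X_k=Y_k+\sigma Z_k,\qquad 1\le k\le n,
\end{equation}
and wish to recover $\sigma>0$. The signal $\bm Y$ is unknown and may depend on $\bm Z$ in any way. The noise has a known marginal distribution function $\Psi$ and a Gaussian copula:
\begin{equation}\label{copula}
Z_k=g(W_k),\qquad g=\Psi^{-1}\circ\Phi .
\end{equation}
Here $\Phi$ is the standard normal distribution function, with density $\varphi$, and $\bm W$ is a centred Gaussian vector with unit variances and unknown correlations $\rho_{ij}$. Stationarity is not assumed. Throughout, $\Psi$ has a density that is positive and locally Lipschitz on an open interval and vanishes elsewhere. No moments are required.

We measure the dependence and the signal by
\[
V_l=\frac1{n^2}\sum_{i,j}|\rho_{ij}|^l,\qquad
N(\varrho)=\#\{(i,j):|\rho_{ij}|>\varrho\},\qquad
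\Delta=\frac1n\sum_k\min\Big\{\frac{|Y_k|}\sigma,1\Big\}.
\]
The diagonal is included, so $V_l\ge1/n$ and $N(\varrho)\ge n$ for $\varrho<1$. The quantity $\Delta$ is at most the proportion of non-zero entries of $\bm Y$, and
\begin{equation}\label{Deltap}
\Delta\le\big(n^{-1}\|\bm Y/\sigma\|_p^p\big)^{1/\max\{p,1\}},\qquad p>0.
\end{equation}

\subsection*{Scale estimation by weighted order statistics}
Gonz\'alez C\'azares and Jaramillo Gil \cite{GJ} fit a multiple of a proxy vector $\bm\psi$ to the sorted sample $\bm X^\ua$ under a weighted $L^r$ loss, with $r=1,2$. Their main result \cite[Thm~2.1]{GJ} bounds the error by a signal term plus the weighted distance from $\bm Z^\ua$ to $\bm\psi$. Under \eqref{copula} and a tail condition, it yields \cite[Cor.~2.8]{GJ}
\begin{equation}\label{old}
|\Sigma_r-\sigma|=O_\Pb\big(n^{-1/p}\|\bm Y\|_p+V_1^{1/(2r)}\big),\qquad p\ge1.
\end{equation}
The second term can tend to zero arbitrarily slowly.

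\subsection*{Related estimators and expansions}
For independent noise and a deterministic $s$-sparse signal, Comminges, Collier, Ndaoud and Tsybakov \cite{CCNT} obtain the rate $s/n+n^{-1/2}$, and a logarithmic gain in the first term for Gaussian noise; see also \cite{KG}. The best result we know under general correlation is due to Wang, Yang and Tsybakov \cite[Thms~4 and~5]{WYT}. For Gaussian noise and deterministic sparse signals they obtain $s/n+V_2^{1/2}$, again with a logarithmic gain in the first term.

The quantities $V_l$ come from Hermite expansions: the average of a function of Hermite rank $l$ has variance $O(V_l)$ \cite{BM,DT}. Efron \cite{Efron} and Sun and Stephens \cite{SS} treat the distortion that correlation causes in the histogram of normal variables as a nuisance to be fitted, and we borrow this idea. Gaussian laws will be exceptional here, as they are in long-memory location estimation \cite{Beran} and for higher-order orthogonal moments \cite{MSZ}.

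\subsection*{Main contribution}
We minimise the weighted $L^1$ loss of \cite{GJ} over the scale and over a family of proxies. Theorem~\ref{thm:det} shows that only the distance from $\bm Z^\ua$ to the whole family then enters the error. How large the family may be depends on
\[
v=g/g',\qquad
d=\begin{cases}1+\deg v,&\text{if $v$ is a polynomial},\\ \infty,&\text{otherwise}.\end{cases}
\]
Suppose that $V_1\to0$ and $\Delta\to0$ in probability, as is the case whenever \eqref{old} gives consistency. We prove the following.

\begin{itemize}
\item[(I)] Suppose that the analytic continuation of $v$ has a pole or a branch point. For every $\eta>0$ there is an estimator such that, for every $\varrho<1$,
\begin{equation}\label{new}
|\Sigma/\sigma-1|=O_\Pb\Big(\big(\Delta+\sqrt{N(\varrho)}/n\big)^{1-\eta}\Big).
\end{equation}
The speed at which $V_1$ tends to zero plays no role.
\item[(II)] For every $\Psi$ and every finite $m\le d$, there is an estimator with relative error $O_\Pb(\Delta+V_m^{1/2})$.
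\item[(III)] For laws with finite Fisher information, (I) is optimal up to $\eta$, and (II) gives the exact minimax rate for polynomially small correlations. Correlations of such a size $\rho$ cost $\rho^{d/2}$, and every value of $d$ occurs.
\end{itemize}

For example, take Student noise with three degrees of freedom, no signal, and $\rho_{ij}=1/\log(e+|i-j|)$. Then \eqref{old} gives at best $(\log n)^{-1/2}$. Every $V_m$ is of order $(\log n)^{-m}$, so no fixed Hermite rank gives more than a logarithmic rate. The bound \eqref{new} gives $n^{-(1-\eta)/2}$.

\subsection*{Organization of the paper}
Section~\ref{sec:est} defines the estimators and gives the error bounds. Section~\ref{sec:disc} shows that the sorted noise is close to the family of proxies. Section~\ref{sec:low} contains the lower bounds and Section~\ref{sec:app} treats stochastic processes. The appendix verifies the hypothesis on $v$ for standard laws.

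\section{Order-statistic estimators with flexible proxies}\label{sec:est}

\subsection{Heuristic motivation}
Put $\zeta_k=\Phi^{-1}(k/(n+1))$. Under strong dependence, $W_k^\ua-\zeta_k$ is much larger than $n^{-1/2}$. It is, however, very smooth in $k$: up to a small error, $W_k^\ua=q(\zeta_k)$ for a random function $q$ that is holomorphic on a large disc. Multiplying the data by $1+t$ moves $W_k$ by approximately $t\,v(W_k)$. If $v$ is less regular than $q$, the two effects can be separated, even when the first is much the larger.

\subsection{Proxies, weights and estimators}
Fix $b\ge1$, let $I=[-b-1,b+1]$, and use the weights $w_k=\mathbf 1\{\zeta_k\in I\}$. For $R\ge8b$ and $m\in\{1,2,\dots,\infty\}$, set
\[
\Q(R,m)=\Big\{q(z)=z+\sum_{1\le l<m}a_lz^{l-1}\ :\ a_l\in\R,\ |a_l|\le R^{-l}\Big\}.
\]
This class is compact, and its members satisfy
\begin{equation}\label{close}
|q(z)-z|\le2/R,\qquad |q'(z)-1|\le4/R^2,\qquad z\in\mathbb C,\ |z|\le R/2.
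\end{equation}
Each $q$ defines a proxy $\psi^q_k=g(q(\zeta_k))$ on the indices with $w_k=1$. Our estimator $\Sigma$ is the first component of any measurable choice of
\begin{equation}\label{estimator}
(\Sigma,\hat q)\in\operatorname*{arg\,min}_{s\in\R,\ q\in\Q(R,m)}\ \sum_kw_k\,|X^\ua_k-s\psi^q_k|.
\end{equation}
For $m=1$ the class contains only the identity, and $\Sigma$ is the weighted median estimator of \cite{GJ} with the deterministic proxy.

The function $v=g/g'$ is locally Lipschitz. Let
\[
\tau_k=\inf_{\deg P<k}\int_{-b}^b|v-P|,
\]
where $P$ ranges over polynomials and $P=0$ if $k=0$. A finite $m$ satisfies $m\le d$ if and only if $\tau_{m-1}>0$ for some $b$. To use the whole class $\Q(R,\infty)$ we need a quantitative version of this.

\medskip
\noindent\textbf{Condition $(\mathbf A)$.} There is $\theta\in(0,1)$ such that $\tau_k\ge\theta^k$ for all $k\ge1$.

\begin{prop}\label{prop:A}
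Suppose that $v$ is real-analytic near a point of $(-b,b)$, and that its analytic continuation along some path reaches a pole or an isolated branch point. Then $(\mathbf A)$ holds. In particular, $(\mathbf A)$ holds for every $b\ge1$ for the Laplace, logistic, Weibull and Fr\'echet laws, the Student laws with $\nu>2$ degrees of freedom, and the $\alpha$-stable laws with $1<\alpha<2$.
\end{prop}

The proof is in Appendix~\ref{app}.

\begin{rem}\label{rem:d}
The laws with $d<\infty$ are found by solving $(\log|g|)'=1/v$. We have $d=1$ exactly when $Z_k$ or $-Z_k$ is lognormal. Since $0<g'<\infty$, we have $d=2$ exactly when $Z_k$ is Gaussian. If $3\le d<\infty$, then $1/v$ is integrable at infinity and the noise is bounded. All these values occur: for $j\ge1$, the function $g(z)=\exp\int_0^z(1+y^2)^{-j}\dd y$ has $d=2j+1$, and $g(z)=z(1+z^{2j})^{-1/(2j)}$ has $d=2j+2$.
\end{rem}

\subsection{Non-asymptotic error bounds}
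Let $B$ be the length of the smallest interval containing $X_k^\ua$ and $\sigma Z_k^\ua$ for all $k$ with $w_k=1$. Define
\[
\mathcal D=\min_{q\in\Q(R,m)}\frac1n\sum_kw_k|Z_k^\ua-\psi_k^q|,\qquad
\mathcal E=\frac1{n\sigma}\sum_k\min\{|Y_k|,B\}+\mathcal D+\frac1n .
\]

\begin{thm}\label{thm:det}
In each of the following cases there are $R_0,n_0,C$ such that, for $R\ge R_0$ and $n\ge n_0$, the stated bound holds for all $\sigma>0$ and all $\bm Y,\bm Z\in\R^n$.
\begin{itemize}
\item[(a)] If $m<\infty$ and $\tau_{m-1}>0$, then
\[|\Sigma/\sigma-1|\le C\mathcal E.\]
The constants depend only on $\Psi,b,m$.
\item[(b)] If $(\mathbf A)$ holds and $0<\eta\le1/2$, then for every $m\le\infty$,
\[|\Sigma/\sigma-1|\le C(\mathcal E+\mathcal E^{1-\eta}).\]
The constants depend only on $\Psi,b,\eta$.
\end{itemize}
\end{thm}

Like \cite[Thm~2.1]{GJ}, this inequality is deterministic. Its signal term is at most $n^{-1/p}\|\bm Y\|_p/\sigma$ for every $p\ge1$, and $\mathcal D$ is at most the discrepancy from the fixed proxy. Step~1 below is the argument of \cite{GJ} with a truncation added. It uses the inequality
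\begin{equation}\label{sort}
\|\bm x^\ua-\bm y^\ua\|_1\le\|\bm x-\bm y\|_1,\qquad \bm x,\bm y\in\R^n,
\end{equation}
see \cite[Lem.~4.2]{BL}. The other steps show that a change of proxy cannot imitate a change of scale.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Until the end of Step~2, constants depend only on $\Psi$ and $b$. By \eqref{close}, $|\psi_k^q-g(\zeta_k)|\le C/R$ when $w_k=1$. Hence, for large $R$ and $n$,
\begin{equation}\label{mass}
\frac1n\sum_kw_k|\psi_k^q|\ge c>0\quad\text{for all }q\in\Q(R,\infty).
\end{equation}
In particular, the minimum in \eqref{estimator} is attained.

\medskip\noindent\textbf{Step 1.}
Projection onto the interval that defines $B$ is non-decreasing, so it commutes with sorting. Applying \eqref{sort} to the projections of $\bm X$ and $\sigma\bm Z$ gives
\[
\sum_kw_k|X_k^\ua-\sigma Z_k^\ua|\le\sum_k\min\{|Y_k|,B\}.
\]
Let $q$ attain the minimum in $\mathcal D$. The loss at $(\sigma,q)$ is at most $n\sigma\mathcal E$, and so is the loss at $(\Sigma,\hat q)$. With $t=\Sigma/\sigma-1$, the triangle inequality gives
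\begin{equation}\label{basic}
\frac1n\sum_kw_k\big|(1+t)\psi_k^{\hat q}-\psi_k^q\big|\le2\mathcal E.
\end{equation}
Together with \eqref{mass}, this yields $|t|\le C_0(\mathcal E+1/R)$. We shall choose $t_0\in(0,1)$ independently of $R$ and require $R\ge2C_0/t_0$. If $|t|>t_0$, then $|t|\le2C_0\mathcal E$ and we are done. So assume $0<|t|\le t_0$.

\medskip\noindent\textbf{Step 2.}
The function $(1+t)g\circ\hat q-g\circ q$ is bounded and Lipschitz on $I$, with uniform constants. Comparing the Riemann sum in \eqref{basic} with an integral, and using $\mathcal E\ge1/n$, we find that its $L^1(I)$ norm is at most $C\mathcal E$. Since $g'$ is locally Lipschitz,
\[
(1+t)g(y)=g\big(y+tv(y)\big)+O(t^2)
\]
uniformly on compact sets. As $g'$ is bounded below on compact sets, we obtain
\begin{equation}\label{linear}
\int_I\big|t\,v\circ\hat q-(q-\hat q)\big|\le C(\mathcal E+t^2).
\end{equation}

\medskip\noindent\textbf{Step 3.}
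In case (a), $q-\hat q$ is a polynomial of degree less than $m-1$, and $|v\circ\hat q-v|\le C/R$ on $I$. Thus \eqref{linear} gives
\[
|t|\,(\tau_{m-1}-C/R)\le C(\mathcal E+t^2).
\]
Taking $t_0$ small and $R$ large proves (a).

\medskip\noindent\textbf{Step 4.}
Consider case (b). By \eqref{close} and Rouch\'e's theorem, for $|y|<R/4$ the equation $\hat q(z)=y$ has exactly one solution in $|z|<R/2$, and it is simple. The function $u=(q-\hat q)\circ\hat q^{-1}$ is therefore holomorphic on $|y|<R/4$, real on the real axis, and bounded by $4/R$. Moreover, $\hat q(I)\supset[-b,b]$ and $0<\hat q'\le2$ on $I$. Substituting $y=\hat q(z)$ in \eqref{linear} gives
\[
\int_{-b}^b|tv-u|\le C(\mathcal E+t^2).
\]
By Cauchy's estimates and $R\ge8b$, the Taylor polynomial of $u$ of degree $k-1$ is within $(4b/R)^k$ of $u$ on $[-b,b]$. Hence
\begin{equation}\label{allk}
|t|\,\tau_k\le C_1\big(\mathcal E+t^2+(4b/R)^k\big)\quad\text{for all }k\ge1,
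\end{equation}
where $C_1$ depends only on $\Psi$ and $b$.

Take $R$ so large that $(4b/R)^{\eta/2}\le\theta$, and let $k\ge1$ be the least integer with $(4b/R)^k\le t^2$. Then
\[
\tau_k\ge\theta\cdot\theta^{k-1}\ge\theta\,(4b/R)^{(k-1)\eta/2}\ge\theta|t|^\eta .
\]
So \eqref{allk} gives $\theta|t|^{1+\eta}\le C_1\mathcal E+2C_1t^2$. If $4C_1t_0^{1/2}\le\theta$, the last term is at most half of the left side. We conclude that $|t|\le C\mathcal E^{1/(1+\eta)}\le C(\mathcal E+\mathcal E^{1-\eta})$.
\end{proof}

We now return to the model \eqref{copula}. The next theorem contains (I) and (II).

\begin{thm}\label{thm:main}
Fix $R\ge R_0$ and $\ve\in(0,1)$. In each of the following cases there are $c,C>0$ such that the stated bound holds for all $n$, all $\sigma$, all signals and all correlation matrices with $V_1\le c$.
\begin{itemize}
\item[(a)] In case (a) of Theorem~\ref{thm:det},
\[
\Pb\Big[\Delta\le c,\ \ |\Sigma/\sigma-1|>C\big(\Delta+V_m^{1/2}\big)\Big]\le\ve .
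\]
\item[(b)] In case (b) of Theorem~\ref{thm:det}, fix $\varrho\in(0,1)$. For $\log n\le m\le\infty$,
\[
\Pb\Big[\Delta\le c,\ \ |\Sigma/\sigma-1|>C\big(\Delta+\sqrt{N(\varrho)}/n\big)^{1-\eta}\Big]\le\ve .
\]
\end{itemize}
The constants depend only on $\Psi,b,R,\ve$, and on $m$ in (a) or $\eta,\varrho$ in (b).
\end{thm}

\begin{proof}
Since $V_1\ge1/n$, a small $c$ forces $n\ge n_0$. If $B\le C\sigma$, the first term of $\mathcal E$ is at most a constant times $\Delta$. The result follows from Theorem~\ref{thm:det} and Proposition~\ref{prop:disc} below.
\end{proof}

\begin{rem}
The estimators do not use $\ve$, $\varrho$, the correlations or the size of the signal. In (b), $\lceil\log n\rceil$ parameters suffice. Also, $V_1$ need not tend to zero. If all off-diagonal correlations equal a sufficiently small positive constant, the empirical law of $\bm Z$ does not converge to $\Psi$. Nevertheless, in the absence of signal, the relative error is at most $Cn^{-(1-\eta)/2}$ with probability $1-\ve$ for all large $n$.
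\end{rem}

\section{Discrepancy between the sorted noise and the proxies}\label{sec:disc}

\subsection{Hermite expansion and analytic inversion}
Let $h_l$ be the Hermite polynomials, orthonormal for the standard Gaussian measure $\gamma$. Let $F_n$ be the empirical distribution function of $\bm W$, and put $c_l=n^{-1}\sum_kh_l(W_k)$. Since $\E[h_l(W_i)h_{l'}(W_j)]=\rho_{ij}^l\mathbf 1\{l=l'\}$, the $c_l$ are orthogonal and $\E c_l^2\le V_l$. We use the classical $L^2$ expansion (see \cite{DT})
\[
F_n(x)=\Phi(x)-\varphi(x)\sum_{l\ge1}l^{-1/2}c_l\,h_{l-1}(x).
\]
For $M\ge1$, let $p_M=\sum_{1\le l<M}l^{-1/2}c_lh_{l-1}$. As $V_l$ is non-increasing in $l$, Parseval's identity for the indicator of $(-\infty,x]$ gives
\begin{equation}\label{remainder}
\E\big[\big(F_n(x)-\Phi(x)+\varphi(x)p_M(x)\big)^2\big]\le V_M .
\end{equation}

We also need a bound in the complex plane. For a standard normal $\xi$, we have $\sqrt{l!}\,h_l(z)=\E(z+i\xi)^l$ and $\E|\xi|^l\le(l-1)!!\le\sqrt{l!}$. Minkowski's inequality and $l!\ge(l/e)^l$ give $|h_l(z)|\le(1+2|z|/\sqrt l)^l$ for $l\ge1$. Therefore
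\begin{equation}\label{hermite}
|h_l(z)|\le\min\big\{(1+2|z|)^l,\ e^{2|z|\sqrt l}\big\},\qquad z\in\mathbb C,\ l\ge0 .
\end{equation}

The next lemma is a convergent form of the Cornish--Fisher inversion \cite{CF}.

\begin{lemma}\label{lem:CF}
Let $R\ge8$, and let $p$ be a real polynomial with $|p|\le1/(16R)$ on $|z|\le2R$. There is $q\in\Q(R,\infty)$ such that $(\Phi-\varphi p)(q(z))=\Phi(z)$ for $|z|<R$.
\end{lemma}

\begin{proof}
Write $q(z)=z+u$. After division by $\varphi(z+u)$, the equation becomes
\[
\int_0^ue^{(z+u)y-y^2/2}\dd y=p(z+u).
\]
Let $|z|\le R$ and $|u|=1/(8R)$. The exponent has modulus at most $1/4$, so the left side differs from $u$ by at most $|u|/3$. The right side has modulus at most $|u|/2$. By Rouch\'e's theorem there is exactly one root $u(z)$ with $|u|<1/(8R)$, and it is simple. It is holomorphic in $z$ by the implicit function theorem, and real for real $z$ by uniqueness. Cauchy's estimates bound its coefficient of $z^{l-1}$ by $R^{-l}$.
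\end{proof}

\subsection{Bounds on the discrepancy}

\begin{prop}\label{prop:disc}
Fix $R\ge8b$ and $\ve\in(0,1)$. In each of the following cases there are $c,C>0$ such that, if $V_1\le c$, then with probability at least $1-\ve$ the stated bound holds and $\Delta\le c$ implies $B\le C\sigma$.
\begin{itemize}
\item[(a)] For fixed $m<\infty$, \ $\mathcal D\le CV_m^{1/2}$.
\item[(b)] For fixed $\varrho\in(0,1)$ and any $m\ge\log n$, \ $\mathcal D\le C\sqrt{N(\varrho)}/n$.
\end{itemize}
\end{prop}

\begin{proof}
\textbf{Step 1.}
Let $J=[-b-2,b+2]$ and $\kappa=(\Phi(b+2)-\Phi(b+1))/4$. Let $G$ be the event that $|F_n-\Phi|\le\kappa$ at both endpoints of $J$. By \eqref{remainder} with $M=1$, we have $\Pb[G^c]\le2V_1/\kappa^2\le\ve/3$ for small $c$. Take also $c\le\kappa$, so that $1/n\le\kappa$. On $G$, every $k$ with $w_k=1$ satisfies
\[
F_n(-b-2)+\kappa<k/n<F_n(b+2)-\kappa ,
\]
and hence $W_k^\ua\in J$. If $\Delta\le\kappa$, at most $\kappa n$ of the $|Y_j|$ exceed $\sigma$. The same inequalities then put $X_k^\ua/\sigma$ within distance one of $g(J)$, so $B\le C\sigma$.

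\medskip\noindent\textbf{Step 2.}
Let $M\ge1$ and $R_*\ge R$ be deterministic. Suppose that $G$ occurs and that
\begin{equation}\label{small}
\sup_{|z|\le2R_*}|p_M(z)|\le\frac1{16R_*}.
\end{equation}
Put $F=\Phi-\varphi p_M$. Lemma~\ref{lem:CF} gives $q_*\in\Q(R_*,\infty)$ with $F\circ q_*=\Phi$. By \eqref{close}, $q_*$ is strictly increasing on $[-b-3,b+3]$ and moves its points by at most $1/4$. So $q_*(I)\subset J$, and $F$ is strictly increasing on $J$ with values in $(0,1)$.

For $x\in J$ and $w_k=1$, we have
\[
W_k^\ua\le x\iff k\le nF_n(x),\qquad q_*(\zeta_k)\le x\iff k\le(n+1)F(x).
\]
These two conditions disagree for at most $n|F_n(x)-F(x)|+2$ values of $k$. Integrating over $x\in J$ gives
\[
\frac1n\sum_kw_k|W_k^\ua-q_*(\zeta_k)|\le\int_J|F_n-F|+\frac Cn .
\]
Deleting the coefficients $a_l$ of $q_*$ with $l\ge m$ produces an element of $\Q(R,m)$ that is within $2((b+1)/R_*)^m$ of $q_*$ on $I$. By \eqref{remainder} and Markov's inequality, the integral above is at most $CV_M^{1/2}$ outside an event of probability $\ve/3$. Since $g$ is Lipschitz on $J$, we then have
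\begin{equation}\label{Dbound}
\mathcal D\le C\Big(V_M^{1/2}+\Big(\frac{b+1}{R_*}\Big)^m\Big).
\end{equation}
It remains to choose $M$ and $R_*$ so that \eqref{small} fails with probability at most $\ve/3$.

\medskip\noindent\textbf{Step 3.}
For (a), take $M=m$, $\lambda=(3m/\ve)^{1/2}V_m^{1/(2m)}$ and $R_*=1/(32\lambda)$. Since $V_m\le V_1\le c$, we have $R_*\ge R$ for small $c$. Jensen's inequality gives $V_l\le V_m^{l/m}$ for $l<m$. By Chebyshev's inequality, with probability at least $1-\ve/3$ we have $|c_l|\le\lambda^l$ for all $1\le l<m$. On this event, \eqref{hermite} gives
\[
\sup_{|z|\le2R_*}|p_M(z)|\le\sum_{l\ge1}\lambda^l(5R_*)^{l-1}\le2\lambda=\frac1{16R_*}.
\]
Since $R_*^{-m}$ is a constant multiple of $V_m^{1/2}$, \eqref{Dbound} proves (a).

\medskip\noindent\textbf{Step 4.}
For (b), take $R_*=R$, and let $M\ge1$ be the least integer with $\varrho^M\le N(\varrho)/n^2$. For every $l$ we have $V_l\le\varrho^l+N(\varrho)/n^2$. Hence
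\[
V_M\le2N(\varrho)/n^2,\qquad V_l\le\min\{V_1,2\varrho^l\}\quad\text{for }1\le l<M.
\]
The second bound in \eqref{hermite} now gives
\[
\E\sup_{|z|\le2R}|p_M(z)|\le V_1^{1/4}\sum_{l\ge1}(2\varrho^l)^{1/4}e^{4R\sqrt l}.
\]
The series converges and depends only on $R$ and $\varrho$. So \eqref{small} fails with probability at most $\ve/3$ when $c$ is small. Finally, $((b+1)/R)^m\le4^{-m}\le1/n$, and \eqref{Dbound} proves (b).
\end{proof}

\section{Minimax lower bounds}\label{sec:low}

\noindent We call $r_n$ a \emph{lower rate} for a family of models \eqref{model}--\eqref{copula} if, for some $c>0$ and all large $n$, every estimator $\hat\sigma$ satisfies $\Pb[|\hat\sigma/\sigma-1|\ge cr_n]\ge1/4$ in some model of the family. The estimator may use the order of the observations. A lower rate is the \emph{minimax rate} if some estimator has relative error $O_\Pb(r_n)$ uniformly over the family.

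\medskip
\noindent\textbf{Condition $(\mathbf F)$.} The Hellinger distance between the laws of $e^tZ_1$ and $Z_1$ is $O(|t|)$.
\medskip

This holds when the scale family has finite Fisher information. Examples are the Gaussian, lognormal, Laplace, logistic, Weibull, Fr\'echet, Student and symmetric stable laws.

\begin{thm}\label{thm:low}
\begin{itemize}
\item[(a)] Let $d<\infty$ and $0<\rho_n=O(n^{-\beta})$ for some $\beta>0$. Then $\rho_n^{d/2}$ is a lower rate for the models with $\bm Y=0$ and $\max_{i\ne j}|\rho_{ij}|\le\rho_n$.
\item[(b)] Assume $(\mathbf F)$ and $n\le N_n\le n^2$. Then $\sqrt{N_n}/n$ is a lower rate for the models with $\bm Y=0$ and at most $N_n$ non-zero $\rho_{ij}$.
\item[(c)] Assume $(\mathbf F)$ and $0<\Delta_n\le1$. Then $\Delta_n$ is a lower rate for the models with independent noise and at most $n\Delta_n$ non-zero $Y_k$.
\end{itemize}
\end{thm}

Parts (b) and (c) show that \eqref{new} is optimal up to $\eta$. Part (c) also shows that the logarithmic gains of \cite{CCNT,KG,WYT} are impossible when the signal may depend on the noise. Part (a) shows that \eqref{new} fails when $d<\infty$, so some hypothesis on $v$ is necessary.

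\begin{proof}[Proof of Theorem~\ref{thm:low}]
We use Le Cam's method \cite[Ch.~2]{Tsy}. For $0<t\le1$, no number is within relative error $t/4$ of both $1$ and $e^t$. It therefore suffices to find two mixtures of admissible models, with $\sigma=1$ and $\sigma=e^t$, whose laws of $\bm X$ are at total variation distance at most $1/2$. Here $t$ must be a fixed multiple of the claimed rate.

For (b), let $\bm W$ be constant on blocks of length $\lfloor N_n/n\rfloor$, the last possibly shorter, and independent across blocks. There are at most $3n^2/N_n$ blocks. Squared Hellinger distances are subadditive over products, so the total variation distance is at most $Ctn/\sqrt{N_n}$.

For (c), couple each $Z_k$ maximally with a copy $Z_k'$ of $e^tZ_k$, independently over $k$. Then $\Pb[Z_k\ne Z_k']\le Ct$. Under $\sigma=1$, take $\bm Y=\bm Z'-\bm Z$ if this vector has at most $n\Delta_n$ non-zero entries, and $\bm Y=0$ otherwise. By Markov's inequality, $\Pb[\bm X\ne\bm Z']\le Ct/\Delta_n$. The law of $\bm Z'$ is that of the model with $\sigma=e^t$ and no signal.

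We turn to (a). Put $\lambda=\sqrt{\rho_n}$, which we may assume is at most $1/2$. Fix an integer $K\ge1$ with $n\lambda^{K+1}\to0$. Let $t=\kappa\lambda^d$, with $\kappa\in(0,1]$ to be chosen. Constants below depend only on $v$ and $K$.

\medskip\noindent\textbf{Step 1.}
For $f\in L^1(\gamma)$, let $\mu_f$ be the image under $g$ of the signed measure $f\gamma$. Its total variation norm satisfies $\|\mu_f\|\le\|f\|_{L^1(\gamma)}$. Let $T_t\mu$ be the image of $\mu$ under $x\mapsto e^tx$. For a polynomial $P$, define
\[
\mathcal LP=-(vP\varphi)'/\varphi .
\]
This is a polynomial of degree at most $\deg P+d$, with zero mean under $\gamma$. For $\chi\in C_c^1(\R)$ we have $\partial_t\chi(e^tg)=v\,\partial_z\chi(e^tg)$. Integration by parts gives
\[
\frac{\mathrm d}{\mathrm dt}\int\chi\dd T_t\mu_P=\int\chi\dd T_t\mu_{\mathcal LP}.
\]
Iterating, applying Taylor's formula and taking the supremum over $|\chi|\le1$, we get
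\begin{equation}\label{taylor}
\Big\|T_t\mu_P-\sum_{j=0}^K\frac{t^j}{j!}\mu_{\mathcal L^jP}\Big\|\le t^{K+1}\|\mathcal L^{K+1}P\|_{L^1(\gamma)}.
\end{equation}

For $\vartheta\in\R^K$, let $P_\vartheta=1+\sum_{l=1}^K\vartheta_l\lambda^lh_l$. For $0\le l\le K$ and $1\le j\le K$,
\[
t^j\mathcal L^j(\lambda^lh_l)=\kappa^j\sum_{k=1}^{l+jd}\lambda^{l+jd-k}\,\langle\mathcal L^jh_l,h_k\rangle_{L^2(\gamma)}\;\lambda^kh_k .
\]
All the exponents $l+jd-k$ are non-negative. The terms with $k>K$ have norm $O(\lambda^{K+1})$. Collecting the other terms in \eqref{taylor} defines an affine map $\mathcal A_n$ of $\R^K$ such that
\begin{equation}\label{affine}
|\mathcal A_n\vartheta-\vartheta|\le C\kappa(1+|\vartheta|),\qquad
\|T_t\mu_{P_\vartheta}-\mu_{P_{\mathcal A_n\vartheta}}\|\le C\lambda^{K+1}(1+|\vartheta|).
\end{equation}

\medskip\noindent\textbf{Step 2.}
Let $\pi=(\pi_0,\dots,\pi_K)$ be uniform on the simplex. Given $\pi$, let $U_1,\dots,U_n$ be independent and equal to $j/K$ with probability $\pi_j$. Let $\xi,\xi_1,\dots,\xi_n$ be standard normal, independent of each other and of $(\pi,\bm U)$. Set
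\[
W_i=\lambda U_i\,\xi+\sqrt{1-\lambda^2U_i^2}\;\xi_i .
\]
Given $\bm U$, this vector is Gaussian with unit variances and correlations $\lambda^2U_iU_j\in[0,\rho_n]$. Its law is thus a mixture of admissible laws.

Given $(\pi,\xi)$ instead, the $W_i$ are independent and identically distributed. By Mehler's formula, their density with respect to $\gamma$ is
\[
f=1+\sum_{l\ge1}\vartheta_l\lambda^lh_l,\qquad \vartheta_l=h_l(\xi)\sum_{j=1}^K\pi_j(j/K)^l .
\]
Let $\vartheta=(\vartheta_1,\dots,\vartheta_K)$. Since $\E|\vartheta_l|\le1$,
\begin{equation}\label{mehler}
\E\|f-P_\vartheta\|_{L^1(\gamma)}\le2\lambda^{K+1}.
\end{equation}
The Vandermonde matrix $((j/K)^l)_{1\le j,l\le K}$ is invertible, and $h_l(\xi)\ne0$ almost surely. Hence $\vartheta$ has a Lebesgue density on $\R^K$, which does not depend on $n$.

\medskip\noindent\textbf{Step 3.}
Invertible affine maps act continuously on $L^1(\R^K)$. By the first bound in \eqref{affine}, we can fix $\kappa$ so that the laws of $\mathcal A_n\vartheta$ and $\vartheta$ are at total variation distance at most $1/4$ for all $n$. Couple $(\pi,\xi)$ with a copy $(\tilde\pi,\tilde\xi)$ so that $\Pb[\tilde\vartheta\ne\mathcal A_n\vartheta]\le1/4$.

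The two mixture laws of $\bm X$ are $\E[(T_t\mu_f)^{\otimes n}]$ and $\E[\mu_{\tilde f}^{\otimes n}]$. By \eqref{affine} and \eqref{mehler}, their total variation distance is at most
\[
\frac14+n\,\E\Big[\|T_t\mu_f-\mu_{\tilde f}\|\,\mathbf 1\{\tilde\vartheta=\mathcal A_n\vartheta\}\Big]\le\frac14+Cn\lambda^{K+1}.
\]
This is less than $1/2$ for large $n$.
\end{proof}

\begin{cor}\label{cor:minimax}
Assume $(\mathbf F)$. Let $m\ge1$ be an integer, $\beta>0$, $\Delta_n\to0$ and $\rho_n=O(n^{-\beta})$. Over the models with $\Delta\le\Delta_n$ and $V_m\le n^{-1}+\rho_n^m$, the minimax rate is
\[
\Delta_n+n^{-1/2}+\rho_n^{\min\{m,d\}/2}.
\]
If $\beta d\ne1$, then over the models with $\Delta\le\Delta_n$ and $|\rho_{ij}|\le|i-j|^{-\beta}$ for $i\ne j$, the minimax rate is $\Delta_n+n^{-\min\{1,\beta d\}/2}$.
\end{cor}

\begin{proof}
Let $m'=\min\{m,d\}$. In the first family, Jensen's inequality for the off-diagonal terms gives $V_{m'}\le n^{-1}+\rho_n^{m'}$. Theorem~\ref{thm:main}(a), with $b$ such that $\tau_{m'-1}>0$, gives the upper bound. The lower bound follows from Theorem~\ref{thm:low} with $N_n=n+n^2\rho_n^m$.

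In the second family, $V_l=O(n^{-\min\{1,\beta l\}})$ whenever $\beta l\ne1$. Apply Theorem~\ref{thm:main}(a) with $m=d$ if $d<\infty$, and with any $m>1/\beta$ otherwise. For the lower bound take $\rho_n=n^{-\beta}$ and $N_n=n$.
\end{proof}

\begin{rem}
The case $m=1$ shows that $V_1^{1/2}$ is the best possible bound in terms of $V_1$ alone. Any improvement on it must therefore involve a finer quantity, such as $V_m$ or $N(\varrho)$. When $\beta d=1$, our bounds for the second family differ by a factor $\sqrt{\log n}$. The matrices in the proof of Theorem~\ref{thm:low}(a) are not stationary, and we do not claim that lower bound for the stationary subfamily.
\end{rem}

\section{Applications to stochastic processes}\label{sec:app}

\subsection{Slowly decorrelating stationary noise}

\begin{cor}\label{cor:stat}
Assume $(\mathbf A)$, and let $(W_k)$ be a stationary sequence whose correlation function tends to zero. If $\Delta\to0$ in probability, the estimator of Theorem~\ref{thm:main}(b) satisfies
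\[
|\Sigma-\sigma|=O_\Pb\big((\Delta+n^{-1/2})^{1-\eta}\big).
\]
\end{cor}

\begin{proof}
We have $V_1\to0$ by Ces\`aro averaging. Only finitely many lags have absolute correlation above $1/2$, so $N(1/2)=O(n)$.
\end{proof}

\subsection{High-frequency observations}
As in \cite[\S5]{GJ}, let $\mathcal X=\mathcal Y+\sigma\mathcal Z$ on $[0,1]$, where $\mathcal Z$ is $H$-self-similar with stationary increments. Put $X_k=n^H(\mathcal X_{k/n}-\mathcal X_{(k-1)/n})$. Assume that $\sum_k|\mathcal Y_{k/n}-\mathcal Y_{(k-1)/n}|^p=O_\Pb(1)$ for some $0<p<1/H$, and set $s_n=n^{-(1-pH)/\max\{p,1\}}$.

\begin{cor}
If $\mathcal Z$ is a standard fractional Brownian motion, the estimator with $m=2$ satisfies
\[
|\Sigma-\sigma|=O_\Pb\big(s_n+n^{-\min\{1/2,\,2-2H\}}\big),
\]
with an extra factor $\sqrt{\log n}$ in the last term if $H=3/4$. If $\mathcal Z$ is a non-degenerate strictly $\alpha$-stable L\'evy process with $0<\alpha<2$, the estimator with $m=1$ has error $O_\Pb(s_n+n^{-1/2})$.
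\end{cor}

\begin{proof}
By \eqref{Deltap}, $\Delta=O_\Pb(s_n)$. In the first case $d=2$ and $|\rho_{ij}|\le C(1+|i-j|)^{2H-2}$, which gives the stated bound for $V_2^{1/2}$. In the second case $V_1=1/n$. Apply Theorem~\ref{thm:main}(a).
\end{proof}

For fractional Brownian motion, the noise term in \cite[Cor.~5.1]{GJ} is at best $n^{-\min\{1/2,\,1-H\}}$. The stable case in \cite[Cor.~5.2]{GJ} requires $1\le p<\alpha$.

\section{Conclusion}

\noindent Fitting the proxy together with the scale removes the smooth part of the fluctuation of the order statistics. Under $(\mathbf A)$, what remains is controlled by the number of strongly correlated pairs, and the decay rate of the correlations no longer affects the exponent of convergence. When $v$ is a polynomial, only part of the fluctuation can be removed, and the degree of $v$ gives the exact cost.

The results rely on the Gaussian copula and on exact knowledge of $\Psi$, and the constants may be large. We have not determined the exact size of the loss represented by $\eta$. If $v$ is entire but not a polynomial, as for the Cauchy law, Theorem~\ref{thm:main}(a) applies for every $m$, but part (b) is not available.

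\appendix
\section{Proof of Proposition~\ref{prop:A}}\label{app}

\subsection*{The general criterion}
This is an overconvergence argument of the kind used by Ostrowski, Walsh and Gonchar; see \cite{Gon}. Suppose that $(\mathbf A)$ fails. No $\tau_k$ vanishes, since a polynomial has no singularities. So $\tau_k^{1/k}\to0$ along a subsequence, to which we restrict $k$. Choose $P_k$ of degree less than $k$ with $\int_{-b}^b|v-P_k|\le2\tau_k$. The $P_k$ are bounded in $L^1[-b,b]$. Expanding them in Legendre polynomials shows that $|P_k|\le C^k$ on each compact subset of $\mathbb C$, with $C$ depending on the subset.

Let $f_k=v-P_k$. On a closed subinterval of $(-b,b)$ near which $v$ is analytic, $|f_k|+|f_k'|\le C^k$. There,
\[
\sup f_k^2\le C\int\big(f_k^2+|f_kf_k'|\big)\le C^k\tau_k ,
\]
so $|f_k|^{1/k}\to0$ uniformly. Along any chain of discs through which $v$ can be continued, $|f_k|^{1/k}$ is locally bounded uniformly in $k$. The two-constants theorem, applied disc by disc, shows that $|f_k|^{1/k}\to0$ locally uniformly on each disc.

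In particular, $P_k$ converges to the continuation of $v$ uniformly on a small circle around the singular point. By the maximum principle, it converges uniformly inside the circle as well. The continuation thus extends holomorphically to that point, which is a contradiction.

\subsection*{Laws with explicit quantiles}
Put $\bar\Phi=1-\Phi$. This entire function has a complex zero. Otherwise, by Hadamard's theorem, it would be the exponential of a polynomial, which is incompatible with its limits at $\pm\infty$. The same is true of $\Phi$. On $(0,\infty)$, the function $\varphi v$ is a non-zero multiple of
\[
\bar\Phi\log(2\bar\Phi),\qquad \Phi\bar\Phi\log(\Phi/\bar\Phi),\qquad \bar\Phi\log\bar\Phi,\qquad \Phi\log\Phi
\]
for the Laplace, logistic, Weibull and Fr\'echet laws respectively. Each has a logarithmic branch point.

\subsection*{Student laws}
Define $A$ on $(0,1)$ by $A(1-\Psi(x))=x\Psi'(x)$, so that $\varphi v=A\circ\bar\Phi$. The function $A$ is real-analytic and $A(1-y)=-A(y)$. Expanding the density and the tail in powers of $x^{-2}$ gives, for small $y$,
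\[
A(y)=\nu y\,a(y^{2/\nu}),
\]
where $a$ is holomorphic near zero, $a(0)=1$ and $a'(0)\ne0$. For large $T$, continue $\ell\mapsto A(e^\ell)$ along the segments from $-T$ to $-T+i\pi\nu$ and then to $i\pi\nu$. On the second segment it equals $e^{i\pi\nu}A(e^{\ell-i\pi\nu})$. Since $A(1-y)=-A(y)$ and $0<2/\nu<1$, the endpoint is an isolated branch point.

It remains to lift this path by $L=\log\bar\Phi$. For $\operatorname{Re}z>0$ and a standard normal $\xi$,
\[
\frac{\bar\Phi(z)}{\varphi(z)}=\int_0^\infty e^{-zy-y^2/2}\dd y=\E\frac1{z+i\xi}
\]
is bounded and has positive real part. On the imaginary axis, $\operatorname{Re}\bar\Phi=1/2$. So $L$ is holomorphic near the closed right half-plane, $1/L'$ is bounded on that half-plane, and
\[
L(i\R)\subset\{\operatorname{Re}\ell\ge-\log2,\ |\operatorname{Im}\ell|<\pi/2\}.
\]
Our path avoids this set. Its lift, started on the positive axis, can therefore neither reach the imaginary axis nor escape to infinity. It ends at a branch point of $v$.

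\subsection*{Stable laws}
We use three classical facts \cite[Ch.~XI]{Nev}.
\begin{itemize}
\item An entire function is a covering map over the complement of the closure of its critical and finite asymptotic values.
\item An entire function of finite order has finitely many asymptotic values.
\item The function $\Phi$ has no critical points, and its finite asymptotic values are $0$ and $1$.
\end{itemize}
For $1<\alpha<2$, Fourier inversion shows that $\Psi$ is entire of finite order. Its density is positive on $\R$, and at least one of its tails, say the right one, decays like a power.

We claim that $\Psi'(x_0)=0$ at some point $x_0$ with $\Psi(x_0)\notin\{0,1\}$. We use a distortion argument from \cite{EL}. If the claim fails, $1-\Psi$ is a covering over a punctured disc $0<|y|<r$, with $r<1-\Psi(0)$. The function $S(\ell)=\Psi^{-1}(1-e^\ell)$ then extends holomorphically to $\operatorname{Re}\ell<\log r$ and omits $0$.

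This extension is univalent. Otherwise it would be a univalent function of $e^{\ell/j}$ on a punctured disc, for some integer $j\ge1$, unbounded at the puncture. It would then have a pole there, and $\Psi$ would be bounded near infinity, contradicting Liouville's theorem. Koebe's one-quarter theorem now gives $|S'(\ell)|\le4|S(\ell)|/(\log r-\ell)$ for real $\ell<\log r$. So $S(\ell)=O(|\ell|^4)$ as $\ell\to-\infty$. A power tail makes $S$ grow exponentially, and the claim follows.

Join $g(0)$ to $x_0$ by a path that avoids the discrete set $\Psi^{-1}\{0,1\}$ and the other zeros of $\Psi'$. The function $z(x)=\Phi^{-1}(\Psi(x))$ continues along this path, up to and including $x_0$, and $z'$ vanishes only at $x_0$. Hence $v$, which satisfies $v(z(x))=xz'(x)$, continues along the image path. Near the end, $z-z(x_0)\sim c(x-x_0)^j$ with $j\ge2$ and $c\ne0$. Since $x_0\ne0$, we get $v\sim c'(z-z(x_0))^{(j-1)/j}$ with $c'\ne0$. This is an isolated branch point. \qed

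\end{document}
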